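# MINIMAX REGRET OPTIMIZATION OVER ARBITRARILY MANY SHIFTS: AN EXACT CHARACTERIZATION AND THE PRICE OF RISK AVERSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Generalization bounds for minimax regret optimization (MRO) grow with the number of target distributions. This paper determines which guarantees survive when that number is unrestricted, under covariate shift with a known covariate law. A guarantee is attainable with a number of labels independent of the size of the family if and only if it withstands the addition of a single target with arbitrary labels. For $d$-dimensional least squares, the best attainable multiple of the minimax regret is exactly $(3d+1)^2/(d+1)^2<9$. No other law-invariant coherent risk measure that is continuous on small events admits a constant factor, and we find the optimal guarantee for each up to a logarithm. For conditional value at risk (CVaR), the regret stays bounded away from zero even when one predictor is optimal for all targets.

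**Keywords:** minimax regret optimization; conditional value at risk; covariate shift; label complexity

**2010 MR Subject Classification:** 68Q32; 62C20

## 1 Introduction

Minimax regret optimization [1] seeks one predictor with small excess risk on every member of a family of target distributions. Each target is obtained from the training distribution by a weight function $w\in\mathcal W$. Tao and Deng [2] made this scheme risk-averse by replacing the expected risk with CVaR. They bound the worst-case regret of the empirical solution by its optimal value $R^*$ plus a deviation term. They also note that, compared with the theory for one distribution, their result needs a restriction on the cardinality of $\mathcal W$.

This restriction is common. The bounds in [1–4] all grow with $\ln|\mathcal W|$, and Agarwal and Zhang [1] suspect that this is unavoidable in general. Lower bounds in the number of distributions are known for related problems [5, 6]. Duality removes the dependence for divergence balls that reweight inputs and labels jointly, but it does not apply to covariate shift [1]. Even for the family of all subpopulations of a given probability, existing guarantees either need smoothness and deteriorate with the dimension [7], or measure misspecification in the supremum norm [8].

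We ask what can be guaranteed for an arbitrary family of bounded covariate shifts, when the covariate law is known and only labels are counted. There are three main results.

1. **A characterization (Theorem 1).** A guarantee $\Psi(R^*)$ is attainable regardless of $|\mathcal W|$ if and only if a deterministic *twin condition* holds. When it holds, the number of labels is proportional to the entropy of the hypothesis space. When it fails, order $\ln|\mathcal W|$ labels are necessary. The result covers general losses, general risk measures, and both proper and improper learners.
2. **The expected risk (Theorem 2).** For linear least squares in dimension $d$, the optimal factor is exactly $(3d+1)^2/(d+1)^2$, even among improper learners. The factor $9$ extends to nonparametric classes at the single-target rate.
3. **Risk aversion (Theorems 3 and 4).** Every other risk measure in our framework loses at least order $\sqrt{R^*}$. With CVaR at level $\alpha$, the regret is at least $(1-\alpha)/10$ even when $R^*=0$. A restriction on $\mathcal W$ is therefore indispensable in [2].

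Several ideas come from density estimation. Using one test for each pair of hypotheses is due to Yatracos [9]. The optimal factors for proper and improper density estimation were found in [10], and our projection step is related to the cutting procedure of [11]. The constant $3-2/(d+1)$ also arises for mixtures of $d+1$ densities [12]. Unlabeled data are known to reduce label complexity in adversarially robust learning [13]. These results concern distances or error rates. A CVaR regret is a difference of two nonlinear risks and obeys no triangle inequality, and the twin condition takes the place of that inequality.

Section 2 fixes the setting and Section 3 formulates the question. Section 4 proves the characterization, Section 5 treats the squared loss, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Minimax Regret Optimization

An observation consists of a covariate $v=(x,u)$ and a label $y$, all in standard Borel spaces. The hypotheses $f\in\mathcal F$ are functions of $x$. The component $u$ holds any further information that may define a subpopulation, and its range is part of the problem instance.

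An *instance* is a training law $P_0$, with covariate marginal $\mu$, together with a nonempty set $\mathcal W$ of weights $w(v)\ge0$ satisfying $\mathbb E_\mu w=1$. Its targets form the set $\mathcal P=\{P_w:w\in\mathcal W\}$, where $dP_w=w\,dP_0$. The instance is *finite* if $\mathcal W$ is finite.

Let $\rho$ be a risk measure. Write $\ell_g=\ell(g(v),y)$ for the loss of a predictor $g$, and $\rho_Q(g)$ for the risk of $\ell_g$ under a law $Q$. Define

$$
\mathrm{Reg}_Q(g)=\rho_Q(g)-\inf_{f\in\mathcal F}\rho_Q(f),\qquad
\mathrm{Reg}_{\mathcal P}(g)=\sup_{Q\in\mathcal P}\mathrm{Reg}_Q(g),\qquad
R^*(\mathcal P)=\inf_{f\in\mathcal F}\mathrm{Reg}_{\mathcal P}(f).
$$

We write $R^*$ when the instance is clear. A learner receives $\mu$, $\mathcal W$ and $n$ independent labeled observations from $P_0$. It may randomize, and it returns a predictor $\hat f$ in an output class $\mathcal G$. In the *proper* case $\mathcal G=\mathcal F$. In the *improper* case $\mathcal G$ consists of all measurable functions of $v$ with values in $[-1,1]$.

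### 2.2 Conditional Value at Risk and Coherent Risks

For $\alpha\in(0,1]$ and bounded $Z$, CVaR has the two representations [14, 15]

$$
\mathrm{CVaR}_\alpha(Z)=\min_t\Big\{t+\frac1\alpha\mathbb E(Z-t)_+\Big\}
=\max\big\{\mathbb E[qZ]:0\le q\le1/\alpha,\ \mathbb Eq=1\big\}.\tag{2.1}
$$

More generally, a law-invariant coherent risk measure has the Kusuoka representation [15, 16]

$$
\rho(Z)=\sup_{\phi\in\Phi}\int_0^\infty\phi\big(\mathrm{Prob}\{Z>t\}\big)\,dt\qquad(Z\ge0).\tag{2.2}
$$

Here $\Phi$ is a set of nondecreasing concave functions on $[0,1]$ with $\phi(0)=0$ and $\phi(1)=1$. CVaR corresponds to $\phi(p)=\min\{1,p/\alpha\}$. Every such $\rho$ is monotone, subadditive and positively homogeneous. It also satisfies $\rho(Z+c)=\rho(Z)+c$ and $\rho(\mathbb E[Z\mid\mathcal A])\le\rho(Z)$ [15].

Set

$$
\overline\phi(p)=\sup_{\phi\in\Phi}\phi(p),\qquad\underline\phi(p)=1-\overline\phi(1-p).
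$$

For an event $A$ of probability $p$, we have $\rho(1_A)=\overline\phi(p)$ and $\rho(-1_A)=-\underline\phi(p)$. Concavity shows that $\overline\phi(p)/p$ is nonincreasing and that $|\phi(a)-\phi(b)|\le\overline\phi(|a-b|)$. Hence, if $Z,Z'\in[0,M]$ have distribution functions within uniform distance $\tau$, then

$$
|\rho(Z)-\rho(Z')|\le M\overline\phi(\tau).\tag{2.3}
$$

## 3 Minimax Regret Optimization over Arbitrary Families

Empirical MRO can fail on large families even when the problem is trivial. Take the squared loss and constant hypotheses. Let $y\in\{0,1\}$ have mean $1/4$ and be independent of a continuous covariate, and let the targets be all subpopulations of probability $1/5$. Then $R^*=0$. However, some subpopulations contain only sample points labeled $0$, and others only sample points labeled $1$. With weights normalized on the sample, empirical MRO returns $1/2$ and keeps regret $1/16$.

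We therefore look for the best guarantees available to any learner. Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing.

**Definition 1** The guarantee $\Psi$ is *attainable* if the following holds for all $\epsilon,\delta>0$ and $B\ge1$. There are an integer $n$ and a learner using $n$ labels such that, on every instance with weights bounded by $B$,

$$
\mathrm{Prob}\big\{\mathrm{Reg}_{\mathcal P}(\hat f)\le\Psi(R^*+\epsilon)+\epsilon\big\}\ge1-\delta.
$$

Thus $n$ may depend on $B$ but on no other feature of $\mathcal W$. The guarantee of [1, 2] corresponds to $\Psi(R)=R$.

A *twin* of a target $P_w$ is any law with the same covariate marginal as $P_w$. Its labels are arbitrary. In particular, every target is its own twin.

**Definition 2** The guarantee $\Psi$ satisfies the *twin condition* if every finite instance admits a predictor $g\in\mathcal G$ such that

$$
\mathrm{Reg}_Q(g)\le\Psi\big(R^*(\mathcal P\cup\{Q\})\big)\quad\text{for every twin $Q$ of a member of }\mathcal P.\tag{3.1}
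$$

No sampling is involved in this condition. The predictor $g$ is chosen with full knowledge of $\mathcal P$, and one more target is then added.

## 4 Regret Bounds without a Cardinality Condition

We use the following assumptions.

**Assumption 1** For predictions $t\in[-1,1]$, the loss $\ell(t,y)$ lies in $[0,M]$ and is $L$-Lipschitz in $t$. In the improper case it is also convex in $t$.

**Assumption 2** The risk measure satisfies $\overline\phi(p)\to0$ as $p\to0$.

**Assumption 3** The space $\mathcal F$ takes values in $[-1,1]$ and is compact in the supremum norm. Its covering number at radius $\gamma$, with centers in $\mathcal F$, is denoted by $\mathcal N(\mathcal F,\gamma)$.

Assumption 2 holds for CVaR at every positive level. It excludes risks that react to events of arbitrarily small probability, such as the essential supremum.

Given $\epsilon>0$ and a weight bound $B$, choose $\tau\in(0,1]$ and $\zeta>0$ with

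$$
M\overline\phi(\tau)\le\frac\epsilon4,\qquad\zeta^2=\frac{\epsilon^2\tau}{4L^2B}.
$$

Let $\mathcal F_\epsilon\subset\mathcal F$ be a minimal cover of radius $\epsilon/(2L)$.

**Lemma 1** If $g,g'$ take values in $[-1,1]$ and $\|g-g'\|_{L^2(\mu)}\le\zeta$, then $|\mathrm{Reg}_Q(g)-\mathrm{Reg}_Q(g')|<\epsilon$ for every twin $Q$.

**Proof** The event $A=\{|g-g'|>\epsilon/(2L)\}$ has $Q(A)\le B\mu(A)\le\tau$ by Markov's inequality. Since $|\ell_g-\ell_{g'}|\le\epsilon/2+M1_A$, the two risks differ by at most $\epsilon/2+M\overline\phi(\tau)<\epsilon$. ∎

**Lemma 2** Let $\mathcal W_0\subset\mathcal W$ be finite and chosen before the sample is drawn. There are estimates such that, with probability at least $1-2|\mathcal F_\epsilon||\mathcal W_0|e^{-n\tau^2/(2B)}$,

$$
|\widehat{\mathrm{Reg}}_w(f)-\mathrm{Reg}_{P_w}(f)|\le\epsilon\qquad\text{for all }f\in\mathcal F_\epsilon,\ w\in\mathcal W_0.
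$$

**Proof** For each $w$, keep observation $i$ with probability $w(v_i)/B$. This gives $N\sim\mathrm{Bin}(n,1/B)$ independent observations from $P_w$. By the Dvoretzky–Kiefer–Wolfowitz inequality [17], their empirical distribution function of $\ell_f$ errs by more than $\tau$ with probability at most

$$
2\,\mathbb Ee^{-2N\tau^2}\le2\exp\Big\{-\frac nB\big(1-e^{-2\tau^2}\big)\Big\}\le2e^{-n\tau^2/(2B)}.
$$

Outside these events, (2.3) shows that every plug-in risk $\hat\rho_w(f)$ is accurate to $\epsilon/4$. Put $\widehat{\mathrm{Reg}}_w(f)=\hat\rho_w(f)-\min_{f'\in\mathcal F_\epsilon}\hat\rho_w(f')$. Restricting the minimum to the cover costs at most a further $\epsilon/2$. ∎

The learner below discards almost all of $\mathcal W$. Before looking at the sample, it keeps only a few witnesses for each candidate output.

**Proposition 1** Suppose that $\Psi$ satisfies the twin condition. Put $J=|\mathcal F_\epsilon|\lceil M/\epsilon+1\rceil$. Let $T=0$ in the proper case and $T=\lceil\zeta^{-2}\rceil$ in the improper case. If

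$$
n\ge\frac{2B}{\tau^2}\Big((T+3)\ln J+\ln\frac2\delta\Big),\tag{4.1}
$$

then there is a learner such that, on every instance with weights bounded by $B$, with probability at least $1-\delta$,

$$
\mathrm{Reg}_{\mathcal P}(\hat f)\le\Psi(R^*+4\epsilon)+\epsilon.
$$

**Proof** Consider the $J$ pairs $(f,R)$ with $f\in\mathcal F_\epsilon$ and $R\in\{\epsilon,2\epsilon,\dots,\lceil M/\epsilon+1\rceil\epsilon\}$. Say that $(f,R)$ *threatens* a predictor $g$ if there are $w\in\mathcal W$ and a twin $Q$ of $P_w$ with

$$
\mathrm{Reg}_Q(f)\le R,\qquad\mathrm{Reg}_Q(g)>\Psi(R+2\epsilon)+\epsilon.\tag{4.2}
$$

This relation depends only on $\mu$ and $\mathcal W$. For each threat, fix one such pair $(w,Q)$ and call $w$ its *witness*. Associate with the threat the set

$$
\mathcal C=\{g'\in\mathcal G:\mathrm{Reg}_Q(g')\le\Psi(R+2\epsilon)\}.
$$

*Candidates.* In the proper case, the candidates are the members of $\mathcal F_\epsilon$.

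In the improper case, each $\mathcal C$ is convex. It is also closed in $L^2(\mu)$, because Lemma 1 holds at every accuracy. Build a tree of depth at most $T$ with the zero function as its root. A node $g$ of depth less than $T$ receives one child for each threat to $g$ whose set $\mathcal C$ is nonempty. This child is the $L^2(\mu)$ projection of $g$ onto $\mathcal C$. The candidates are the nodes of the tree.

In both cases there are at most $J^{T+1}$ candidates. The set $\mathcal W_0$ of witnesses of threats to candidates therefore has size at most $J^{T+2}$. By (4.1), the event in Lemma 2 has probability at least $1-\delta$. We work on that event.

*The learner.* A pair $(f,R)$ *survives* if $\widehat{\mathrm{Reg}}_w(f)\le R+\epsilon$ for all $w\in\mathcal W_0$. The learner returns a candidate that no surviving pair threatens.

*Such a candidate exists.* This is clear if $\mathcal W_0$ is empty. Otherwise apply the twin condition to the finite instance $(P_0,\mathcal W_0)$. Denote its set of targets by $\mathcal P_0$ and the resulting predictor by $g_0$.

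Suppose that a surviving pair $(f,R)$ threatens a candidate through $(w,Q)$. Then $f$ has regret at most $R+2\epsilon$ on $\mathcal P_0\cup\{Q\}$, and $Q$ is a twin of a member of $\mathcal P_0$. By (3.1), $g_0$ belongs to the set $\mathcal C$ of this threat.

In the proper case, take a candidate within distance $\epsilon/(2L)$ of $g_0$. Its regret under any law exceeds that of $g_0$ by at most $\epsilon/2$. By (4.2), no surviving pair can threaten it.

In the improper case, start at the root and follow surviving threats for as long as possible. The required child exists at every depth below $T$, since $g_0\in\mathcal C$. By (4.2) and Lemma 1, the child $g^+$ of $g$ satisfies $\|g^+-g\|_{L^2(\mu)}>\zeta$. The projection inequality gives

$$
\|g^+-g_0\|_{L^2(\mu)}^2<\|g-g_0\|_{L^2(\mu)}^2-\zeta^2.
$$

The squared distance is at most $1$ at the root, so fewer than $T$ steps are possible. The last node has no surviving threat.

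*The output is good.* Some $f\in\mathcal F_\epsilon$ has $\mathrm{Reg}_{\mathcal P}(f)\le R^*+\epsilon/2$. Choose a grid value $R\in[R^*+\epsilon/2,R^*+2\epsilon]$. The pair $(f,R)$ survives, so it does not threaten $\hat f$. Taking $Q=P_w$ in (4.2) gives

$$
\mathrm{Reg}_{P_w}(\hat f)\le\Psi(R+2\epsilon)+\epsilon\le\Psi(R^*+4\epsilon)+\epsilon
$$

for every $w\in\mathcal W$. ∎

For the converse, we show that a large family can conceal a twin. The testing step is the usual second-moment argument for mixtures [18].

**Proposition 2** Consider a finite instance with weights $\mathcal W_0$ bounded by $B$, targets $\mathcal P_0$ and label kernel $K(\cdot\mid v)$. Let $Q_1,\dots,Q_S$ be twins whose label kernels satisfy $\beta K_s\le K$, where $0<\beta\le1/2$. Suppose that every $g\in\mathcal G$ has $\mathrm{Reg}_{Q_s}(g)\ge b_s$ for some $s$.

For each $\epsilon>0$ there is a constant $C$ with the following property. For every $n$ and every learner using $n$ labels, there are an index $s$ and an instance with at most $C\beta^{-n}$ weights, all bounded by $B/\beta$, such that

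$$
R^*\le R^*(\mathcal P_0\cup\{Q_s\}),\qquad
\mathrm{Prob}\{\mathrm{Reg}_{\mathcal P}(\hat f)\ge b_s-\epsilon\}\ge\frac1{2S}.
$$

**Proof** Let $Q_s$ be a twin of $P_{w_s}$, and put

$$
m=\Big\lceil16S^2\Big(1+\frac1{\beta\zeta^2}\Big)\beta^{-n}\Big\rceil.
$$

Append to the covariate independent Bernoulli$(\beta)$ bits $\xi_{s,j}$, for $s\le S$ and $j\le m$. The new family consists of $\mathcal W_0$ and all the weights $w_s(v)\xi_{s,j}/\beta$.

Define a training law $P^{s,j}$ by drawing the label from $K_s$ when $\xi_{s,j}=1$, and from $(K-\beta K_s)/(1-\beta)$ otherwise. Under $P^{s,j}$, the target indexed by $(s,j)$ gives $(v,y)$ the law $Q_s$. Every other target gives it a law in $\mathcal P_0$. Hypotheses ignore the bits, so the bound on $R^*$ follows. The covariate law and the weights are the same for all $(s,j)$.

*Averaging the output.* For a fixed output $\hat f$, average over the bits to define

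$$
\bar f(v)=\mathbb E[\hat f\mid v],\qquad\bar f_{s,j}(v)=\mathbb E[\hat f\mid v,\xi_{s,j}=1].
$$

Both functions lie in the output class of the original instance, and both equal $\hat f$ in the proper case. Bessel's inequality for the standardized bits gives

$$
\sum_{s,j}\|\bar f_{s,j}-\bar f\|_{L^2(\mu)}^2\le\frac1\beta.
$$

Call $(s,j)$ *exceptional* if $\|\bar f_{s,j}-\bar f\|_{L^2(\mu)}>\zeta$. At most $1/(\beta\zeta^2)$ pairs are exceptional.

Under $P^{s,j}$, on the target $(s,j)$, the label is independent of the bits given $v$. Conditioning on $(v,y)$ and applying Jensen's inequality shows that the regret of $\hat f$ on this target is at least $\mathrm{Reg}_{Q_s}(\bar f_{s,j})$.

Let $\hat s$ be the first index with $\mathrm{Reg}_{Q_{\hat s}}(\bar f)\ge b_{\hat s}$. By Lemma 1, the regret under $P^{s,j}$ is at least $b_s-\epsilon$ on the event

$$
E_{s,j}=\{\hat s=s\text{ and }(s,j)\text{ is not exceptional}\}.
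$$

*Testing.* Let $\bar P$ draw labels from $K$, independently of the bits. Fix $s$ with $\bar P(\hat s=s)\ge1/S$. The one-observation density of $P^{s,j}$ with respect to $\bar P$ is at most $1/\beta$. It depends only on $(v,y,\xi_{s,j})$, and its average over that bit is $1$.

The sample likelihood ratios $\Lambda_1,\dots,\Lambda_m$ are therefore uncorrelated under $\bar P$, have mean $1$, and are bounded by $\beta^{-n}$. Their average has variance at most $\beta^{-n}/m$. Hence

$$
\frac1m\sum_{j=1}^mP^{s,j}(E_{s,j})\ge\frac1S-\sqrt{\frac{\beta^{-n}}m}-\frac{\beta^{-n}}{m\beta\zeta^2}\ge\frac1{2S}.
$$

Some $j$ gives the required instance. ∎

We can now state the characterization.

**Theorem 1** Let Assumptions 1–3 hold, and let $\Psi$ be nondecreasing and right-continuous. In both the proper and the improper case, $\Psi$ is attainable if and only if it satisfies the twin condition.

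If the condition fails, there are $\epsilon,\delta,B,c>0$ such that, for every $n\ge1$, every learner using $n$ labels violates the bound of Definition 1 on an instance with $\ln|\mathcal W|\le cn$.

**Proof** Sufficiency is Proposition 1.

Suppose that the condition fails on a finite instance with targets $\mathcal P_0$ and kernel $K$. By right-continuity, each $g\in\mathcal G$ has a twin $Q$ and an $\epsilon>0$ with

$$
\mathrm{Reg}_Q(g)>\Psi\big(R^*(\mathcal P_0\cup\{Q\})+2\epsilon\big)+3\epsilon.\tag{4.3}
$$

In the proper case, $\mathcal G$ is compact and $\mathrm{Reg}_Q$ is continuous. In the improper case, $\mathcal G$ is weakly compact in $L^2(\mu)$, and $\mathrm{Reg}_Q$ is weakly lower semicontinuous because it is convex and continuous. In both cases (4.3) defines an open set of predictors. Finitely many twins $Q_1,\dots,Q_S$ and a single $\epsilon$ therefore suffice for all $g$.

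Put $R_s=R^*(\mathcal P_0\cup\{Q_s\})$ and $b_s=\Psi(R_s+2\epsilon)+3\epsilon$. Choose $\beta\le1/(2S)$ with $2M\overline\phi(S\beta)\le\epsilon$, and replace $K$ by

$$
(1-S\beta)K+\beta\sum_{s=1}^SK_s.
$$

The new kernel dominates every $\beta K_s$. By (2.3), the replacement changes each regret by at most $\epsilon$. Proposition 2 now gives an instance with $R^*\le R_s+\epsilon$ on which

$$
\mathrm{Reg}_{\mathcal P}(\hat f)\ge b_s-\epsilon>\Psi(R^*+\epsilon)+\epsilon
$$

with probability at least $1/(2S)$. Take $\delta<1/(2S)$. ∎

For $\Psi(R)\ge R$, Lemma 2 with $\mathcal W_0=\mathcal W$ shows that $O(\ln|\mathcal W|)$ labels always suffice. The worst-case label complexity is thus either bounded in $|\mathcal W|$ or, for some accuracy, confidence and weight bound, of order exactly $\ln|\mathcal W|$.

For CVaR and $\ln\mathcal N(\mathcal F,\gamma)\le C\gamma^{-\theta}$, the proper case of (4.1) gives $\epsilon=O(n^{-1/(2+\theta)})$. This is the order of the deviation term in [2], with no occurrence of $|\mathcal W|$.

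## 5 Optimal Guarantees for the Squared Loss

From now on $\ell(t,y)=(t-y)^2$ and $|y|\le1$.

### 5.1 Expected Risk

Let $\rho$ be the expectation. In this subsection regret is measured against a linear space $\mathcal H\subset L^2(\mu)$ containing $\mathcal F$, and $R^*$ is the smallest worst-case regret in $\mathcal F$. The choice $\mathcal F=\mathcal H$ is MRO for linear regression. The choice $\mathcal H=L^2(\mu)$ measures regret against the regression function.

We need Grünbaum's bound on expansion constants [19], whose short proof we include.

**Lemma 3** Let $\|\cdot\|$ be a seminorm on a space of dimension $d$. Suppose that $G\ge0$ satisfies $\|f-g\|\le G(f)+G(g)$ for all $f,g$. Then some $\hat f$ satisfies $\|\hat f-f\|\le\frac{2d}{d+1}G(f)$ for all $f$.

**Proof** Pass to the quotient by the kernel. By Helly's theorem it suffices to treat $d+1$ points $f_i$, with $r_i=G(f_i)$. If some $r_i=0$, take $\hat f=f_i$.

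Otherwise put $c=(d-1)/(d+1)$ and $p_i=\frac12(s/r_i-c)_+$, with $s>0$ chosen so that $\sum_ip_i=1$. Let $I=\{i:p_i>0\}$ and $k=|I|$. Then $s\sum_{i\in I}1/r_i=2+ck$, so the Cauchy–Schwarz inequality gives $\sum_{i\in I}r_i\ge k^2s/(2+ck)$. Since $k\le d+1$,

$$
\bar r:=\sum_ip_ir_i=\frac12\Big(ks-c\sum_{i\in I}r_i\Big)\le\frac{ks}{2+ck}\le s.
$$

For $\hat f=\sum_jp_jf_j$ we obtain

$$
\|\hat f-f_i\|\le\sum_{j\ne i}p_j(r_i+r_j)=(1-2p_i)r_i+\bar r\le(1+c)r_i.\qquad∎
$$

**Theorem 2** Let $\kappa_d=(3d+1)/(d+1)$ and $0<\gamma\le1/4$. In (i) and (ii), $\mathcal W$ is any family bounded by $B$, and $C$ is an absolute constant.

(i) For any $\mathcal F\subset\mathcal H$, there is a proper learner such that, with probability at least $1-\delta$,

$$
\sqrt{\mathrm{Reg}_{\mathcal P}(\hat f)}\le3\sqrt{R^*}+4\gamma+C\sqrt{\frac{B\ln(2\mathcal N(\mathcal F,\gamma)/\delta)}n}.
$$

(ii) If $\mathcal F=\mathcal H$ has dimension $d$, there is a proper learner such that, with probability at least $1-\delta$,

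$$
\sqrt{\mathrm{Reg}_{\mathcal P}(\hat f)}\le(\kappa_d+8\gamma)\sqrt{R^*}+C\sqrt{\frac{B\big(d\ln(3/\gamma)+\ln(2/\delta)\big)}n}.
$$

(iii) For each $d\ge1$ there is a $d$-dimensional space $\mathcal F=\mathcal H$ with the following property. For every $0<r\le1/10$, every $n$ and every learner, proper or not, there is an instance with $B=3(d+1)$, $|\mathcal W|\le C_{d,r}3^n$ and $R^*\le r^2$ on which

$$
\mathrm{Prob}\big\{\mathrm{Reg}_{\mathcal P}(\hat f)\ge(\kappa_d-9r)^2r^2\big\}\ge\frac1{2(d+2)}.
$$

Consequently, the smallest factor attainable for all linear models of dimension $d$ is exactly $\kappa_d^2$.

**Proof** Write $\|h\|_w=\|h\|_{L^2(P_w)}$, $\|h\|=\sup_w\|h\|_w$ and $V(f)=\sqrt{\mathrm{Reg}_{\mathcal P}(f)}$. Minimizing the risk along each line through $f\in\mathcal H$ gives

$$
\sqrt{\mathrm{Reg}_{P_w}(f)}=\sup\big\{\mathbb E_{P_w}[h(f-y)]:h\in\mathcal H,\ \|h\|_w\le1\big\}.
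$$

In particular, $V(g)\le V(f)+\|g-f\|$.

For $h\in\mathcal H$ with $\|h\|>0$, choose $w$ with $\|h\|_w>\max\{0,\|h\|-\gamma\}$, and put $a_h=wh/\|h\|_w$. With expectations under $P_0$, all $f,h'\in\mathcal H$ satisfy

$$
\mathbb Ea_h^2\le B,\qquad\mathbb E[a_hh]\ge\|h\|-\gamma,\qquad|\mathbb E[a_hh']|\le\|h'\|,\qquad|\mathbb E[a_h(f-y)]|\le V(f).
$$

Let $A$ be a finite set of such functions. The median-of-means estimator of a mean with variance at most $B$ has error at most $C\sqrt{B\ln(2/\delta')/n}$ with probability at least $1-\delta'$ [20]. With probability at least $1-\delta$, we therefore have estimates $\hat m_a$ with

$$
\max_{a\in A}|\hat m_a-\mathbb E[ay]|\le e_n:=C\sqrt{B\ln(2|A|/\delta)/n}.
$$

If $n$ is too small to form the blocks, take $\hat m_a=0$, which suffices because $|\mathbb E[ay]|\le1$. Since $\mu$ is known, the learner can compute

$$
G(f)=\max_{a\in A}|\mathbb E[af]-\hat m_a|,\qquad\text{and}\qquad G(f)\le V(f)+e_n.
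$$

(i) Take a minimal $\gamma$-cover of $\mathcal F$. Let $A$ consist of the functions $a_{f-g}$ for $f,g$ in the cover, and let $\hat f$ minimize $G$ over the cover. If $A$ is empty, all members of the cover have the same regret and any one will do. For every $f$ in the cover,

$$
\|\hat f-f\|\le\gamma+G(\hat f)+G(f)\le\gamma+2V(f)+2e_n.
$$

Hence $V(\hat f)\le3V(f)+\gamma+2e_n$. Some member of the cover has $V(f)\le\sqrt{R^*}+\gamma$, which proves (i).

(ii) Let $A$ consist of the functions $a_h$, where $h$ runs over a $\gamma$-net of the unit sphere of $\|\cdot\|$ with at most $(3/\gamma)^d$ points. Then $\max_{a\in A}|\mathbb E[ah]|\ge(1-2\gamma)\|h\|$ for every $h\in\mathcal H$. Therefore

$$
\|f-g\|\le(1+4\gamma)\big(G(f)+G(g)\big).
$$

Apply Lemma 3 to $(1+4\gamma)G$. The resulting predictor satisfies, for every $f\in\mathcal H$,

$$
V(\hat f)\le V(f)+\frac{2d}{d+1}(1+4\gamma)\big(V(f)+e_n\big)\le(\kappa_d+8\gamma)V(f)+4e_n.
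$$

(iii) Let $x$ be uniform on $\{0,\dots,d\}$, and let $\mathcal H$ consist of the functions with sum zero. Labels are $\pm1$, with conditional mean $\eta_0=r(d-1)/(d+1)$ at every point. The set $\mathcal P_0$ consists of $P_0$ and the $d+1$ subpopulations $\{x=s\}$.

Let $Q_s$ be the twin of $\{x=s\}$ with labels $\pm1$ of mean $\eta_0+2r=\kappa_dr$. Let $Q_\star$ be the twin of $P_0$ with labels $\pm1$ of mean $-1/2$ at every point.

On a one-point target, the regret is the squared distance of the prediction from the label mean. On a uniform target with constant label mean $c$, the best member of $\mathcal H$ is zero, and the regret of $g$ is $\mathbb Eg^2-2c\,\mathbb Eg$.

The function $f_s=2r\big(1_{\{x=s\}}-\frac1{d+1}\big)$ belongs to $\mathcal H$. It equals $\eta_0+r$ at $s$ and $\eta_0-r$ elsewhere, and $\mathbb Ef_s^2=4r^2d/(d+1)^2\le r^2$. Its regret on $\mathcal P_0\cup\{Q_s,Q_\star\}$ is therefore at most $r^2$.

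Now take any predictor $g$. If $\min g\ge9r^2$, then $\mathrm{Reg}_{Q_\star}(g)\ge9r^2$. Otherwise $g(s)<9r^2$ for some $s$, and $\mathrm{Reg}_{Q_s}(g)\ge(\kappa_d-9r)^2r^2$.

Every law considered has a minimizer in $\mathcal H$ bounded by $1$, and clipping an output to $[-1,1]$ only lowers its loss. We may therefore apply Proposition 2 in the improper case, with $S=d+2$ and $\beta=1/3$. The inequalities above give a regret strictly larger than $(\kappa_d-9r)^2r^2$ for every $g$. By compactness of $[-1,1]^{d+1}$ the margin is uniform, so a small $\epsilon$ gives the stated bound. ∎

When $\ln\mathcal N(\mathcal F,\gamma)\le C\gamma^{-\theta}$, the squared error term in (i) is of order $(B/n)^{2/(2+\theta)}$. This has the form of the minimax rate for well-specified kernel regression with one target [21].

For the family of all bounded shifts, the covariate law need not be known.

**Corollary 1** Let $\mathcal W$ contain all weights bounded by $B$, let $\eta(v)=\mathbb E[y\mid v]$, and let $\mathcal F$ take values in $[-1,1]$. Using only the labeled sample and $B$, one can find $\hat f\in\mathcal F$ such that, with probability at least $1-\delta$,

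$$
\sup_w\|\hat f-\eta\|_w\le3\inf_{f\in\mathcal F}\sup_w\|f-\eta\|_w+C(\gamma+e_n),\qquad
e_n=\sqrt{\frac{B\ln(2\mathcal N(\mathcal F,\gamma)/\delta)}n}.
$$

**Proof** Let $\hat{\mathbb E}$ denote the sample average. Let $\|h\|_n^2$ be the maximum of $\hat{\mathbb E}[wh^2]$ over vectors $w\in[0,B]^n$ with average $1$. Run the learner of Theorem 2(i) with the empirical covariate law and with $\hat m_a=\hat{\mathbb E}[ay]$.

Since $\hat{\mathbb E}a^2\le B$, Hoeffding's inequality conditional on the covariates gives $|\hat{\mathbb E}[a(y-\eta)]|\le Ce_n$ for all $a\in A$. Let $f$ minimize $\|f-\eta\|$ over the cover. As before,

$$
\|\hat f-f\|_n\le2\|f-\eta\|_n+\gamma+Ce_n.\tag{5.1}
$$

It remains to compare the two norms for a fixed $h$ with $|h|\le2$. For a fixed variable $0\le Z\le4B$, Bernstein's inequality gives $|(\hat{\mathbb E}Z)^{1/2}-(\mathbb EZ)^{1/2}|\le Ce_n$. Let $t\in[0,4]$ and $w$ be optimal in (2.1) for $\|h\|^2=\mathrm{CVaR}_{1/B}(h^2)$.

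Taking $Z=t+B(h^2-t)_+$ gives $\|h\|_n\le\|h\|+Ce_n$. For the reverse bound, take $Z=wh^2$ and $Z=w$, and use $\hat{\mathbb E}[wh^2]\le\max\{1,\hat{\mathbb E}w\}\|h\|_n^2$. This gives $\|h\|\le\|h\|_n+Ce_n$.

A union bound makes these comparisons valid for $h=f-\eta$ and for all $h=g-f$ with $g$ in the cover. Inserting them in (5.1) and using the triangle inequality finishes the proof. ∎

Ordinary least squares can amplify misspecification by a factor of order $B$. The estimator of [8] avoids this when misspecification is measured in the supremum norm. Corollary 1 uses knowledge of $B$ to replace that norm by the optimal worst-case error itself, and it needs no smoothness of $\eta$.

### 5.2 Risk-averse Objectives

We return to regret against $\mathcal F$ and to a general risk measure satisfying Assumption 2. Define

$$
\omega(R)=\sup\big\{t\,\overline\phi(p):\ t,p\in[0,1],\ t^2\underline\phi(p)\le R\big\},\qquad c_\rho=\overline\phi(1/2)-1/2.
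$$

The function $\omega$ compares two effects of an error of size $t$ on a set of probability $p$. The error may cost only $t^2\underline\phi(p)$ on one target, while it costs order $t\,\overline\phi(p)$ on a twin. Taking $p=1$ shows that $\omega(R)\ge\min\{1,\sqrt R\}$. By concavity, $c_\rho=0$ only for the expectation.

**Theorem 3** (i) For every convex $\mathcal F$ satisfying Assumption 3, the guarantee

$$
\Psi(R)=R+8\,\omega(R)\ln\frac e{\omega(R)}
$$

is attainable by a proper learner. The second term is read as $0$ when $\omega(R)=0$.

(ii) Let $x\in\{0,1\}$ and $\mathcal F=\{x\mapsto cx:|c|\le1\}$, and suppose that $\rho$ is not the expectation. For every $R>0$ there is a weight bound $B$ with the following property. For every $n$ and every learner, proper or not, some finite instance with $R^*\le R$ satisfies

$$
\mathrm{Prob}\big\{\mathrm{Reg}_{\mathcal P}(\hat f)\ge c_\rho\,\omega(R)/10\big\}\ge1/4.
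$$

**Proof** (i) We verify the twin condition. Given a finite instance, let $g\in\mathcal F$ minimize $\mathrm{Reg}_{\mathcal P}$. Let $Q$ be a twin of $P\in\mathcal P$, and let $f$ attain $R=R^*(\mathcal P\cup\{Q\})$. Both $f$ and $g$ have regret at most $R$ under $P$.

Put $D=|f-g|/2\in[0,1]$. The midpoint of $f$ and $g$ lies in $\mathcal F$, and its loss is $\frac12\ell_f+\frac12\ell_g-D^2$. Subadditivity gives

$$
0\le\mathrm{Reg}_P\Big(\frac{f+g}2\Big)\le R+\rho(-D^2).\tag{5.2}
$$

Let $p_t=P(D>t)$. Since $-D^2\le-t^21_{\{D>t\}}$, inequality (5.2) implies $t^2\underline\phi(p_t)\le R$. Thus $\overline\phi(p_t)\le\min\{1,\omega(R)/t\}$, and (2.2) yields

$$
\rho(D)\le\int_0^1\min\{1,\omega(R)/t\}\,dt=\omega(R)\ln\frac e{\omega(R)}.
$$

The variable $D$ has the same law under $Q$ as under $P$. Since $\ell_g\le\ell_f+8D$, we obtain $\mathrm{Reg}_Q(g)\le R+8\rho(D)\le\Psi(R)$. Proposition 1 now applies.

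(ii) Choose $t\le1/2$ and $p$ with $t^2\underline\phi(p)\le R/4$ and $t\,\overline\phi(p)\ge\omega(R)/4$. Let $x=1$ with probability $p$. Start with a single target on which $y=1-x$. The predictor $cx$ has loss $1-(1-c^2)x$, so its regret is $c^2\underline\phi(p)$.

For $s=\pm1$, let $Q_s$ be the twin with $y=stx+\sigma/2$, where $\sigma$ is an independent fair sign. For any predictor $g$, write $\varepsilon(x)=g(x)-stx$. Its loss is at least $1/4-\sigma\varepsilon(x)$. Conditioning on $(x,x\sigma)$ gives

$$
\rho_{Q_s}(g)\ge1/4+|\varepsilon(1)|\,\rho(x\sigma).
$$

By (2.2) and $\phi(a)\ge a$,

$$
\rho(x\sigma)=\sup_{\phi\in\Phi}\big\{\phi(p/2)+\phi(1-p/2)-1\big\}\ge\overline\phi(p/2)-p/2.
$$

Monotonicity of $\overline\phi(a)/a$ gives $p/2\le\overline\phi(p/2)/(2\overline\phi(1/2))$ and $\overline\phi(p/2)\ge\overline\phi(p)/2$. Hence $\rho(x\sigma)\ge c_\rho\overline\phi(p)/2$.

The predictor $stx$ has risk $1/4$ under $Q_s$, so it is optimal there. Every $g$ has $|g(1)-st|\ge t$ for one of the two signs. For that sign, $\mathrm{Reg}_{Q_s}(g)\ge c_\rho\,\omega(R)/8$.

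Mix each of the two twin kernels into the original kernel with weight $\beta$, where $8\overline\phi(2\beta)\le R/2$. By (2.3), both predictors $\pm tx$ have regret at most $R$ on the mixed target. Proposition 2 with $S=2$ completes the proof. ∎

In (ii), allowing all $c\in\mathbb R$ changes no regret, since $|y|\le1$. Together with Theorem 2, this separates risk measures into three classes, already for the one-dimensional linear model.

- **The expectation.** The optimal guarantee is $4R^*$.
- **Other risks with $\underline\phi(p)>0$ for all $p>0$.** The optimal guarantee tends to zero with $R^*$, because $\omega(R)\le\max\{\overline\phi(p),(R/\underline\phi(p))^{1/2}\}$ for every $p>0$. It is at least of order $\sqrt{R^*}$.
- **All remaining risks.** Here $\omega(0)>0$, so no guarantee tends to zero with $R^*$.

For example, the expected maximum of $\nu\ge2$ independent losses has $\underline\phi(p)=p^\nu$ and $\omega(R)\asymp R^{1/\nu}$. CVaR with $\alpha<1$ belongs to the third class. For CVaR the obstruction needs neither large weights nor a positive minimax regret.

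**Theorem 4** Let $\rho=\mathrm{CVaR}_\alpha$ with $0<\alpha<1$, and let $\mathcal F$ be as in Theorem 3(ii). For every $n$ and every learner, proper or not, there is an instance with $B=2$, $P_0\in\mathcal P$, $|\mathcal W|\le C_\alpha2^n$ and $R^*=0$ on which

$$
\mathrm{Prob}\big\{\mathrm{Reg}_{\mathcal P}(\hat f)\ge(1-\alpha)/10\big\}\ge1/4.
$$

**Proof** Put $p=\frac12\min\{\alpha,1-\alpha\}$. For $s=\pm1$, define $P_0$ and its twin $Q_s$ by the following masses. In the first column the two labels are equally likely.

| | $x=0,\ y=\pm1$ | $x=0,\ y=0$ | $x=1,\ y=s/2$ | $x=1,\ y=-s/2$ |
|---|---|---|---|---|
| $P_0$ | $\alpha$ | $1-\alpha-p$ | $p/2$ | $p/2$ |
| $Q_s$ | $\alpha-p$ | $1-\alpha$ | $p$ | $0$ |

Then $Q_s\le2P_0$. On the event $\{|y|=1\}$, every predictor has conditional mean loss at least $1$. Under $P_0$ this event has probability $\alpha$, so every CVaR is at least $1$. The predictor $sx/2$ never has loss above $1$, and is therefore optimal under $P_0$.

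Under $Q_s$, the event $\{|y|=1\}\cup\{x=1\}$ has probability $\alpha$. By (2.1),

$$
\rho_{Q_s}(g)\ge\frac{\alpha-p+p\,(g(1)-s/2)^2}\alpha,
$$

with equality for $g=sx/2$. Hence $R^*(\{P_0,Q_s\})=0$. For one of the two signs, every $g$ has regret at least $p/(4\alpha)\ge(1-\alpha)/8$ under $Q_s$. Apply Proposition 2 with $S=2$ and $\beta=1/2$. ∎

Three modifications of CVaR-based MRO restore a useful guarantee.

**Adding the mean.** Let $\rho=\lambda\mathbb E+(1-\lambda)\mathrm{CVaR}_\alpha$ with $0<\alpha,\lambda\le1/2$. Then (5.2) gives $\lambda\mathbb ED^2\le R$, and (2.1) gives $\rho(D)\le(\mathbb ED^2/\alpha)^{1/2}$. Thus $R+8\sqrt{R/(\lambda\alpha)}$ is attainable for convex $\mathcal F$. Taking $p=\alpha$ in the definition of $\omega$, Theorem 3(ii) shows that this is optimal up to an absolute constant for $R\le\lambda\alpha$.

**Assuming regular targets.** The proof of Proposition 1 is unchanged if twins are restricted to any set of laws containing the true targets. Suppose that these laws have minimizers $f_Q$ with

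$$
c_1\|f-f_Q\|_{L^2(Q)}^2\le\mathrm{Reg}_Q(f)\le c_2\|f-f_Q\|_{L^2(Q)}^2\qquad(f\in\mathcal F).
$$

With $f,g$ as in the proof of Theorem 3(i), the triangle inequality gives $\|g-f_Q\|_{L^2(Q)}\le3\sqrt{R/c_1}$. The factor $9c_2/c_1$ is then attainable.

**Dropping the benchmark.** Proposition 1 also holds, with the same proof, when $\mathrm{Reg}_Q$ is replaced by the raw risk $\rho_Q$. The map $Z\mapsto\rho(Z^2)^{1/2}$ is a seminorm, and Jensen's inequality gives $\rho((\eta-f)^2)\le\rho_{P_w}(f)$ under $P_w$. The predictor $g=\eta$ therefore satisfies the twin condition with $\Psi(R)=4R$. So an improper learner approximates the worst-case CVaR within a factor $4$ over arbitrary families.

CVaR without the benchmark and linear least-squares regret without CVaR thus both admit constant factors. It is their combination that makes a restriction on the family necessary.

## 6 Conclusion

The twin condition determines exactly which regret guarantees can be achieved over arbitrary families of bounded covariate shifts, and learners that achieve them need only a number of labels proportional to the entropy of the hypothesis space. For linear least squares the optimal factor is $(3d+1)^2/(d+1)^2$. For other coherent risks the function $\omega$ gives the optimal guarantee up to a logarithm and a constant depending on the risk. For CVaR no vanishing guarantee exists.

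These results concern label complexity, and we do not claim that the learners are computationally efficient. Except in Corollary 1 they use the covariate law. The lower bound of Theorem 3 allows $B$ to depend on $R$, so the optimal guarantee for a general risk at a fixed weight bound remains open.
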